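# Cubically Many Locally Optimal Switching Instants in Overdamped Linear Hybrid Systems with State Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we count local minima in quadratic switching time problems for linear hybrid systems with $n$ states, $K$ switchings and state jumps. Every subsystem is assumed to be diagonalizable with negative real eigenvalues. A problem with one switching has only $O(n^2)$ parameters, yet for $n\ge4$ we construct one with at least $n^3/4$ strict local minima. This is optimal within a factor $2+o(1)$ when the first subsystem has eigenvalues $-b,-2b,\dots,-nb$. For fixed $K$, on any prescribed segment of switching instants along which every dwell time varies, we construct costs with $\Omega(n^p)$ minima, where $p=\lfloor\log_2(K+1)\rfloor+2$. We prove a matching upper bound, with no condition on the spacing of the eigenvalues, for minima whose depth is at least a fixed fraction of the total size of the terms in the modal expansion of the cost. A cubic lower bound also holds without jumps, for the squared distance to a target at a fixed final time. With no restriction on depth or spacing, the order for one switching remains between $n^3$ and $n^4$.

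## 1 Introduction

In a hybrid autonomous system with a prespecified sequence of subsystems, the switching instants are the only control variables. Xu and Antsaklis [14] differentiated the cost with respect to these instants in the presence of state jumps, and used the derivatives to search for local minima. They showed that the derivatives are especially cheap for linear subsystems, linear jumps and quadratic costs. They also applied the method to reachability, where a failed search is to be repeated from another initial guess.

Later work has extended and accelerated such local methods (see, e.g., [4, 12, 13]), and convex relaxations give bounds on the global optimum [3]. These results do not say how many local minima a search may meet. That number limits any attempt to make the method of [14] global by listing its possible outcomes.

In this paper, we study how the number grows with the state dimension $n$. A fast rotation produces arbitrarily many minima, so we consider subsystems that do not oscillate. Take one switching. Interpolation gives on the order of $n^2$ minima, since a linear terminal cost can be an arbitrary combination of $n^2$ exponentials. The rule of signs gives an upper bound of order $n^4$. A count of parameters suggests that the first order is the right one. We show that it is not.

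- One switching can give $n^3/4$ strict local minima (Theorem 3.1). The order is optimal for the first spectrum used in the construction (Proposition 4.1).
- With $K$ switchings, a search along a segment can meet on the order of $n^p$ minima (Theorem 3.2), where
$$p=\lfloor\log_2(K+1)\rfloor+2.\tag{1.1}$$
The exponent is $3$ for $K=1,2$, is $4$ for $K=3,\dots,6$, and so on.
- For every $K$, this exponent is exact for minima of a fixed relative depth $\delta\le1/2$, in the sense of Definition 2.2. Allowing $\delta$ to shrink costs at most a factor of order $\log(n/\delta)$ (Theorem 4.1).

We know of no earlier lower bound for this problem beyond the one from interpolation. The closest results concern parametric shortest paths. Carstensen [2] constructed graphs whose optimal path changes superpolynomially often as a parameter varies, Mulmuley and Shah [10] simplified the construction, and Gusfield [6] bounded the number of changes by halving paths; see also [5, 7]. Our constructions adapt the idea of [2, 10] of reusing one subgraph in many parameter windows, and our upper bound starts from the halving of [6]. Forcing sign changes by letting terms dominate in turn is classical [8].

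The path results count the pieces of a maximum of affine functions. A control cost is instead a signed sum of exponentials, whose terms can cancel. Bounding the oscillation of such sums by the size of a formula for them is the subject of Koiran's real $\tau$-conjecture [9], proved on average in [1]. Lemmas 4.1 and 4.2 below are worst-case bounds of this kind under a depth condition.

Section 2 states the problem and expands the cost. Sections 3 and 4 contain the lower and upper bounds. Section 5 treats the reachability cost, Section 6 gives examples, and Section 7 lists what remains open.

## 2 Problem Formulation

We use the general quadratic problem of [14, Problem 4.1].

**Problem 2.1** *Let $t_0$, $t_{K+1}=t_f$ and $x(t_0)=x_0\in\mathbb R^n$ be given, with $K\ge1$. The state obeys $\dot x=A_kx$ between $t_{k-1}$ and $t_k$, and*
$$x(t_k^+)=\gamma^k\big(x(t_k^-)\big)=\Theta_kx(t_k^-)+\Gamma_k,\qquad k=1,\dots,K.\tag{2.1}$$
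*Over $t_0\le t_1\le\dots\le t_K\le t_f$, minimize*
$$J=\psi\big(x(t_f)\big)+\int_{t_0}^{t_f}L(x)\,dt+\sum_{k=1}^K\psi^k\big(x(t_k^-)\big),\tag{2.2}$$
*where $\psi,L,\psi^k$ are polynomials of degree at most two with positive semidefinite Hessians $Q_f,Q,Q_k$.* □

We call the problem *overdamped* if every $A_k$ is diagonalizable with negative real eigenvalues. A *segment* is an affine family of feasible switching instants, parametrized by $s\in[0,1]$. Its dwell times are
$$\tau_k=t_k-t_{k-1}=\tau_k^0+d_ks,\qquad k=1,\dots,K+1.$$
We write $J(s)$ for the cost on the segment. This is the function examined by a line search. For $K=1$ the whole feasible set is a segment.

### 2.1 The Modal Expansion

For an overdamped problem, $U_k(x)=\int_0^\infty\big(L(e^{A_kt}x)-L(0)\big)dt$ is a polynomial of degree at most two. The running cost of stage $k$ equals $L(0)\tau_k$ plus the decrease of $U_k$ over that stage. Hence
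$$J=C+\sum_{k=1}^{K+1}R_k\big(x(t_k^-)\big),\tag{2.3}$$
where $C$ does not depend on the switching instants and
$$R_k=\psi^k-U_k+U_{k+1}\circ\gamma^k\quad(k\le K),\qquad R_{K+1}=\psi-U_{K+1}.\tag{2.4}$$
We move the constant terms of the $R_k$ into $C$.

**Definition 2.1 (Path Sum)** *Let $V_1,\dots,V_D$ be sets, called layers, of at most $w$ nodes each. A path sum of length $D$ and width $w$ is an expression*
$$g(s)=\sum_{v\in V_1\times\dots\times V_D}\ \prod_{j=1}^Db_j(v_j)e^{\alpha_j(v_j)s}\prod_{j=1}^{D-1}c_j(v_j,v_{j+1})\tag{2.5}$$
*with real $b_j,\alpha_j,c_j$. Its magnitude is the sum of the absolute values of its terms.* □

Fix an eigenbasis for each $A_k$, and use the standard basis when $A_k$ is diagonal. Adjoin a constant coordinate $1$ with eigenvalue $0$. The jumps are then linear maps and each $R_k$ is a symmetric quadratic form. Stage $k$ multiplies the coordinate with eigenvalue $\lambda$ by $e^{\lambda\tau_k^0}e^{\lambda d_ks}$.

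Multiplying out shows that $R_k(x(t_k^-))$ is a path sum of length $2k$ and width $n+1$, whose layers belong to the stages $1,\dots,k,k,\dots,1$. Let $G(s)$ be the sum of the magnitudes of these $K+1$ path sums.

**Definition 2.2 (Well)** *Let $0<\delta\le1/2$. A $\delta$-well is a triple $s^-<s^\circ<s^+$ such that, for both signs,*
$$J(s^\pm)-J(s^\circ)>\delta\big(G(s^\pm)+G(s^\circ)\big).\tag{2.6}$$
*We denote by $N_\delta$ the largest number of $\delta$-wells whose intervals $(s^-,s^+)$ are disjoint.* □

Since $J(s)$ is analytic, each such interval contains a strict local minimum of $J(s)$. Condition (2.6) says that the well remains visible when each term of the expansion is evaluated with relative error $\delta$.

**Remark 2.1** Say that a sign *dominates* at $s$ if the terms of that sign contribute more than $3/4$ of $G(s)$. Then $J(s)-C$ has that sign and absolute value greater than $G(s)/2$. Three successive points with dominating signs $+,-,+$ therefore form a $\frac12$-well. □

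## 3 Costs with Many Local Minima

The weights in Problem 2.1 are semidefinite, but the forms $R_k$ need not be.

**Lemma 3.1** *Let the $A_k$ be diagonal and negative definite, let $\Gamma_k=0$, and let $P$ be any symmetric matrix. After each $\Theta_k$ is multiplied by a suitable positive number, there are positive definite quadratic forms $\psi,L,\psi^k$ and an $\epsilon>0$ such that $R_1=\dots=R_K=0$ and $R_{K+1}(x)=\epsilon x^TPx$.*

Proof: See Appendix A. □

The rescaling multiplies all terms of $x(t_f)^TPx(t_f)$ by one positive constant, which does not affect wells. It is thus enough to make this expression oscillate.

### 3.1 Single Switching

Put $B=2^{n+1}$, $\beta=2\log(3n^4)$, $t_0=0$ and $t_f=(2n+2)\beta B$. Write $t=t_1$. For $1\le i,j\le n$ let $e_{ij}=jB+2^i$, and define
$$z_i(t)=\sum_{j=1}^n\exp\big(e_{ij}t-\beta e_{ij}^2\big).\tag{3.1}$$
We obtain $x(t_f)=z(t)$ by taking $x_0=(1,\dots,1)^T$, $\Gamma_1=0$, $A_1=\operatorname{diag}(\lambda_j)$ and $A_2=\operatorname{diag}(\mu_i)$, where
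$$\lambda_j=-(n+1-j)B,\qquad \mu_i=-2^i-(n+1)B,\qquad(\Theta_1)_{ij}=\exp\big(-\mu_it_f-\beta e_{ij}^2\big).\tag{3.2}$$

The $\nu=n(n+1)/2$ numbers $2^i+2^k$ with $i\le k$ are distinct. List them in increasing order and give them the signs $\sigma_{ik}=+,-,+,\dots$. Set $\sigma_{ki}=\sigma_{ik}$ and
$$P_{ik}=\sigma_{ik}\exp\Big(\frac\beta2(2^i-2^k)^2\Big).\tag{3.3}$$

The form $z^TPz$ has one term for each $(i,j,k,l)$. With $E=e_{ij}+e_{kl}$, this term equals
$$\sigma_{ik}\exp\Big(Et-\frac\beta2E^2-\frac\beta2\Delta\Big),\qquad\Delta=(e_{ij}-e_{kl})^2-(2^i-2^k)^2.\tag{3.4}$$
If $j=l$, then $\Delta=0$. If $j\ne l$, then $|e_{ij}-e_{kl}|\ge B-|2^i-2^k|>|2^i-2^k|$, so the integer $\Delta$ is at least $1$.

Now fix $j$ and $i\le k$, and let $E_0=2jB+2^i+2^k$. These $n\nu$ integers are distinct, because $0<2^i+2^k\le B$. At $t=\beta E_0\in(0,t_f)$, a general term (3.4) has absolute value
$$\exp\Big(\frac\beta2E_0^2\Big)\exp\Big(-\frac\beta2\big((E-E_0)^2+\Delta\big)\Big).\tag{3.5}$$
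The second factor is $1$ for the indices $(i,j,k,j)$ and $(k,j,i,j)$. For each of the other terms, of which there are fewer than $n^4$, it is at most $1/(3n^4)$. Hence the sign $\sigma_{ik}$ dominates at $t=\beta E_0$.

Each $j$ thus gives $\nu$ successive points with dominating signs $+,-,+,\dots$, and different $j$ use disjoint time windows. By Remark 2.1, every window contains $\lfloor(\nu-1)/2\rfloor$ disjoint wells. Together with Lemma 3.1, this proves the following theorem.

**Theorem 3.1** *For every $n\ge2$ there is an overdamped Problem 2.1 with $K=1$, diagonal $A_1,A_2$ and positive definite weights such that*
$$N_{1/2}\ \ge\ n\Big\lfloor\frac{n^2+n-2}4\Big\rfloor.\tag{3.6}$$
*In particular, for $n\ge4$ it has at least $n^3/4$ strict local minima in $(t_0,t_f)$.* □

**Remark 3.1** These minima are forced by finitely many strict inequalities between values of $J$. Their number therefore satisfies the same lower bound on an open set of problem data. That set may be very small: the data span many orders of magnitude, and the wells are deep relative to $G$, not relative to $C$. □

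### 3.2 Two or More Switchings

With $K$ switchings, the terminal cost is a path sum of length $2K+2$. Every path sum of that length can occur.

**Lemma 3.2** *Fix a segment with all $d_k\ne0$. Let $g$ be a path sum of length at most $2K+2$ and width $w\le n/2$. There is an overdamped Problem 2.1 in dimension $n$, with diagonal $A_k$ and positive definite weights, for which $J-C$ and $G$ are the same positive multiple of $g$ and of its magnitude, respectively.*

Proof: See Appendix A. □

We next build a path sum of length $D=2^{p-1}\le2K+2$ whose largest term records the first $p$ digits of $s$ in an even base $m$.

Number the layers $j=0,\dots,D-1$. Give layer $0$ the *level* $\ell(0)=p$. For $j\ge1$, let $\ell(j)=h$ when $j$ is an odd multiple of $2^{h-1}$. A path is described by steps $u_j\in\{0,\dots,m-1\}$ and visits the nodes $v_j=u_0+\dots+u_j$. Put $q_j=u_jv_j$, with $q_j=0$ for $j<0$. For $h=1,\dots,p$ define
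$$F_h(u,s)=\sum_{j:\ \ell(j)=h}\Big[2m^h\Big(su_j-\sum_{b=1}^{h-1}m^{-b}\big(q_{j+2^{b-1}}-q_{j-2^{b-1}}\big)\Big)-u_j(u_j+1)\Big].\tag{3.7}$$
The differences of the $q$'s serve to subtract the first $h-1$ digits from $s$, although no single node stores those digits.

**Lemma 3.3** *Let $i=\sum_{h=1}^pa_hm^{p-h}$ with $a_h\in\{0,\dots,m-1\}$, and let $s_i=(i+\frac12)/m^p$. The vector $\big(F_1(u,s_i),\dots,F_p(u,s_i)\big)$ has a unique lexicographic maximizer, given by $u_j=a_{\ell(j)}$.*

Proof: See Appendix A. □

There are finitely many paths and finitely many points $s_i$. For a sufficiently small $\eta>0$, the path of Lemma 3.3 is therefore the unique maximizer of $F=\sum_h\eta^hF_h$ at each $s_i$. Let
$$g(s)=\sum_u(-1)^{u_0}\exp\big(\beta F(u,s)\big),\tag{3.8}$$
where $\beta$ is now a large constant.

This is a path sum of width at most $Dm$. Indeed, the coefficient of $s$ in $F$ is linear in the $v_j$. Every other summand depends on one node or on two adjacent nodes, since $u_0=v_0$ and $u_j=v_j-v_{j-1}$. Steps outside $\{0,\dots,m-1\}$ are given the factor $0$.

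For large $\beta$, the sign $(-1)^{a_p}=(-1)^i$ dominates at every $s_i$. This gives $m^p/2-1$ disjoint $\frac12$-wells.

Finally, let $n\ge8(K+1)$, so that $n\ge2^{p+1}$, and take $m=2\lfloor n/2^{p+1}\rfloor$. Then $2Dm\le n$ and $m\ge n/(8K+8)$. Lemma 3.2 now yields the following theorem.

**Theorem 3.2** *Let $n\ge8(K+1)$, and fix any segment along which no dwell time is constant. There is an overdamped Problem 2.1 with diagonal $A_k$ and positive definite weights such that, on this segment,*
$$N_{1/2}\ \ge\ \frac12\Big(\frac n{8K+8}\Big)^p-1.\tag{3.9}$$
□

**Remark 3.2** For $n=8(K+1)^2$ the bound is $\frac12(K+1)^p-1$. Thus no polynomial in $n$ and $K$ bounds the number of minima along a segment. For $K\ge2$ these are minima of the restriction of $J$, and need not be local minima in all $K$ variables. □

## 4 Upper Bounds

We first count all minima, however shallow. A nonzero real combination of $X$ real exponentials has at most $X-1$ real zeros [11, Part V].

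Let $\Lambda_k$ be the spectrum of $A_k$ with $0$ adjoined, and let $\Lambda_k+\Lambda_k$ be the set of sums of two of its elements. All exponents of $J(s)$ lie in $\sum_kd_k(\Lambda_k+\Lambda_k)$. Between two strict local minima there is another zero of $J'$. This gives the following bound.

**Proposition 4.1** *For an overdamped problem, $J(s)$ has at most $\frac12\prod_{k=1}^{K+1}|\Lambda_k+\Lambda_k|$ strict local minima in $(0,1)$. For $K=1$ this is at most $(n+1)^2(n+2)^2/8$. If moreover $A_1$ has eigenvalues $-b,\dots,-nb$, it is at most $(2n+1)(n+1)(n+2)/4$.* □

The last case includes (3.2), so Theorem 3.1 is optimal in that class within a factor $2+o(1)$. We now allow arbitrary spacing and count wells.

Split a path sum at its middle layer, as in [6]. This writes it as a sum of at most $w$ products of two path sums, each of length at most $\lfloor D/2\rfloor$, times the exponential of the middle node. We absorb that exponential into one factor and repeat, regarding a path sum of length $0$ as a single term. Since $2K+2<2^p$, only single terms remain after $p$ rounds.

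Hence $J-C$ is given by a formula with the following structure, after padding with factors $1$:

- There are $p$ levels of sums, and each summand is a product of two expressions from the level below.
- The top sum has at most $(K+1)(n+1)$ summands, and every other sum has at most $n+1$.
- The leaves are single terms $ce^{\alpha s}$.

Multiplying out, without merging terms, recovers the modal expansion. We delete zero terms and empty subexpressions; if nothing remains, there are no wells. The number $M$ of leaves and the number $X$ of terms satisfy
$$M\le(K+1)(2n+2)^p,\qquad X\le(K+1)(n+1)^{2^p-1}.\tag{4.1}$$

**Lemma 4.1** $N_\delta\le2M/\delta$.

Proof: See Appendix A. □

**Lemma 4.2** $N_\delta\le(2pM+1)\big\lceil2^{p+3}\log(2X/\delta)\big\rceil$.

Proof: See Appendix A. □

We substitute (4.1), use $2^p\le4(K+1)$ and $p\le K+2$, and compare with Theorem 3.2.

**Theorem 4.1** *There is an absolute constant $c$ such that, for every overdamped Problem 2.1, every segment and every $0<\delta\le1/2$,*
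$$N_\delta\le c\,(K+1)^5(n+1)^p\min\Big\{\frac1\delta,\ \log\frac{n+1}\delta\Big\}.\tag{4.2}$$
*Consequently, for fixed $K$ and $\delta$, the largest value of $N_\delta$ over overdamped problems and segments is*
$$\Theta\big(n^{\lfloor\log_2(K+1)\rfloor+2}\big)\qquad\text{as }n\to\infty.$$
□

**Remark 4.1** For fixed $K$ and $\epsilon>0$, an overdamped family with $N_\delta\ge n^{p+\epsilon}$ must have $\log(1/\delta)=\Omega(n^\epsilon)$. Any example with a larger exponent than ours must therefore rely on cancellation to polynomially many digits. □

## 5 Reachability Problems

In [14, Section 5], reachability of a state $x_f$ is tested by minimizing
$$J=\frac12\|x(t_f)-x_f\|_2^2.\tag{5.1}$$
We consider this cost with $t_f$ held fixed. There is no running cost, so Lemma 3.1 is unavailable. We replace it by additional states, and we also remove the jump.

Let $n=2m$. Take $z$, $P$, $B$ and $t_f$ from Section 3.1 in dimension $m$, and put $y_i=z_i^2$. Each $y_i$ is a combination of the functions $\exp\big((jB+2^{i+1})t\big)$ with $2\le j\le n$. With $\kappa=(n+1)B$, let
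$$A_1=\operatorname{diag}(jB-\kappa)_{j\le n},\qquad A_2=\operatorname{diag}\big((-2^i-\kappa)_{i\le m},\ (-2^{i+1}-\kappa)_{i\le m}\big).$$
For $x_0=(1,\dots,1)^T$ and a suitable $n\times n$ matrix $\Theta$, we then have
$$\xi(t):=e^{A_2(t_f-t)}\Theta e^{A_1t}x_0=\big(z(t),y(t)\big).\tag{5.2}$$

Choose $\rho$ such that $P+\rho I$ is positive definite, and let
$$\phi(z,y)=z^T(P+\rho I)z-\rho\sum_iy_i+\eta\|y\|_2^2.$$
Along (5.2), $\phi=z^TPz+\eta\|y\|_2^2$. For small $\eta>0$, the value of $\phi(\xi(t))$ at the middle point of each well of Theorem 3.1 is still below its values at the two outer points. This remains true after a small perturbation that makes $\Theta$ invertible.

The quadratic $\phi$ is strictly convex. Up to a constant it therefore equals $\frac12\|Z\xi-x_f\|_2^2$ for some invertible $Z$ and some $x_f$. Put
$$\tilde A_1=(Z\Theta)A_1(Z\Theta)^{-1},\qquad\tilde A_2=ZA_2Z^{-1},\qquad\tilde x_0=Z\Theta x_0.$$
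Then $e^{\tilde A_2(t_f-t)}e^{\tilde A_1t}\tilde x_0=Z\xi(t)$, which proves the following result.

**Theorem 5.1** *For every even $n\ge8$ there is an overdamped system with one switching and no state jump, together with a target and a fixed final time, for which (5.1) has at least $n^3/32$ strict local minima in $t_1$.* □

Since $\tilde A_1$ has eigenvalues $-B,\dots,-nB$, the cubic upper bound of Proposition 4.1 applies here as well.

## 6 Examples

**Example 6.1** Let $K=1$ and $n=20$. The matrices $A_1,A_2,\Theta_1$ have $1200$ entries. The three cost polynomials have $693$ coefficients, and $x_0,\Gamma_1,t_0,t_f$ add $42$ numbers. A general problem is thus specified by $1935$ scalars. The problem of Theorem 3.1 has at least $20\cdot104=2080$ strict local minima. □

**Example 6.2** Let $p=3$ in Section 3.2. The layers $0,1,2,3$ have levels $3,1,2,1$, and
$$\begin{aligned}F_1&=2ms(u_1+u_3)-u_1(u_1+1)-u_3(u_3+1),\\F_2&=2m^2su_2-2m(q_3-q_1)-u_2(u_2+1),\\F_3&=2m^3su_0-2m^2q_1-2mq_2-u_0(u_0+1).\end{aligned}$$
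Maximizing $F_1$ gives $u_1=u_3=a_1$. Then $q_3-q_1=a_1(u_2+a_1)$, from which $u_0$ has cancelled, and $F_2$ selects $u_2=a_2$. Finally $q_1=a_1(u_0+a_1)$ and $q_2=a_2(u_0+a_1+a_2)$, so $F_3$ selects $u_0=a_3$.

A fourth digit uses the levels $4,1,2,1,3,1,2,1$. These eight layers first become available at $K=3$. □

## 7 Conclusion

In this paper, we showed that the quadratic problem of [14] can have cubically many locally optimal switching instants, with one switching and no oscillating subsystem. For overdamped problems with any fixed number of switchings, we determined the exact order of the number of wells of fixed relative depth along a segment.

Two questions remain open. The first is whether arbitrarily shallow minima can raise the order for one switching above $n^3$; our only general bound for them is $O(n^4)$. The second is the number of local minima in all $K$ variables when $K\ge2$.

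## Appendix A: Proofs for Sections 3 and 4

PROOF OF LEMMA 3.1: Take $L=\frac12\|x\|_2^2$. Then $U_k=\frac12x^TP_kx$, where $P_k=(-2A_k)^{-1}$ is positive definite. Scale each $\Theta_k$ down until
$$Q_k:=P_k-\Theta_k^TP_{k+1}\Theta_k$$
is positive definite. Choose $\epsilon>0$ such that $Q_f:=P_{K+1}+2\epsilon P$ is positive definite. With $\psi^k=\frac12x^TQ_kx$ and $\psi=\frac12x^TQ_fx$, the claim follows from (2.4). □

PROOF OF LEMMA 3.2: Append one-node layers with factors $1$ until the length is $2K+2$. In stage $k$, assign one coordinate to each node of $V_k$ and one to each node of $V_{2K+3-k}$.

For a node $v$ of a layer $j$ assigned to stage $k$, take the eigenvalue $\alpha_j(v)/d_k-\kappa$, and put
$$\tilde b(v)=b_j(v)\exp\big(-\alpha_j(v)\tau_k^0/d_k\big).$$
Here $\kappa>0$ is one constant, large enough to make all eigenvalues negative. Unused coordinates get the eigenvalue $-\kappa$. The flow factor of node $v$, multiplied by $\tilde b(v)$, is $b_j(v)e^{\alpha_j(v)s}e^{-\kappa\tau_k}$.

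Let $x_0$ have the entries $\tilde b(v)$ at the nodes of stage $1$. Suppose that $v$ belongs to stage $k$ and that $v'$ lies in the adjacent layer of stage $k+1$. Let the $(v',v)$ entry of $\Theta_k$ be $\tilde b(v')$ times the edge factor between $v$ and $v'$ in (2.5). For $v\in V_{K+1}$ and $v'\in V_{K+2}$, let $P_{vv'}=P_{v'v}=\frac12c_{K+1}(v,v')$. Set all other entries, and all $\Gamma_k$, to zero.

Since $\sum_k\tau_k=t_f-t_0$, we obtain
$$x(t_f)^TPx(t_f)=e^{-2\kappa(t_f-t_0)}g(s).$$
Each term of $g$ appears on the left as two equal halves, so the magnitudes are in the same ratio. Lemma 3.1 completes the proof. □

PROOF OF LEMMA 3.3: Let $\mathcal U_h$ be the set of paths with $u_j=a_{\ell(j)}$ whenever $\ell(j)\le h$. Thus $\mathcal U_0$ contains all paths. It suffices to show that the maximizers of $F_h$ on $\mathcal U_{h-1}$ form the set $\mathcal U_h$.

Let $\ell(j)=h$ and $b<h$, and put $j^\pm=j\pm2^{b-1}$.

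Case 1: $j>0$. Since $j$ is an odd multiple of $2^{h-1}$, both $j^-$ and $j^+$ lie in $\{1,\dots,D-1\}$ and have level $b$. All indices strictly between them, except $j$, have level less than $b$. Hence, on $\mathcal U_{h-1}$,
$$q_{j^+}-q_{j^-}=a_b(v_{j^+}-v_{j^-})=a_bu_j+\text{const}.$$

Case 2: $j=0$. The indices $1,\dots,j^+$ have level at most $b$, and $\ell(j^+)=b$. Since $q_{j^-}=0$, we again have $q_{j^+}-q_{j^-}=a_bv_{j^+}=a_bu_0+\text{const}$.

On $\mathcal U_{h-1}$ it follows that
$$F_h(u,s_i)=\text{const}+\sum_{j:\ \ell(j)=h}\big[2yu_j-u_j(u_j+1)\big],\qquad y=m^h\Big(s_i-\sum_{b<h}a_bm^{-b}\Big).$$
Here $a_h<y<a_h+1$. Raising $u_j$ from $r-1$ to $r$ changes its summand by $2(y-r)$. Each summand therefore has its unique maximum at $u_j=a_h$. □

PROOF OF LEMMA 4.1: For an expression $f$ with terms $T_1,T_2,\dots$, define
$$\omega_i(s)=\frac{|T_i(s)|}{\sum_j|T_j(s)|},\qquad S(f)=\sum_i\max_{[0,1]}\omega_i.$$
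The denominator is log-convex, so each $\omega_i$ is log-concave and hence unimodal. Its total variation is $2\max\omega_i-\omega_i(0)-\omega_i(1)$. Summing over $i$ gives
$$\sum_i\int_0^1|\omega_i'|\,ds=2S(f)-2.\tag{A.1}$$

For a leaf, $S=1$. Adding terms only decreases the existing weights, so $S(f_1+f_2)\le S(f_1)+S(f_2)$. The weights of $f_1f_2$ are the products of the weights of its factors, and the weights of each factor sum to $1$. By the product rule, the left side of (A.1) for $f_1f_2$ is at most the sum of its values for $f_1$ and $f_2$. Thus $S(f_1f_2)\le S(f_1)+S(f_2)-1$. By induction, $S(J-C)\le M$.

The function $H=(J-C)/G$ is a signed sum of the weights. By (A.1), its total variation is at most $2M-2$.

Since $G$ is convex, it is monotone on all but at most one interval of a disjoint family of wells. Take a well on which $G$ is monotone, and suppose that $|H(s^\pm)-H(s^\circ)|\le\delta$ for both signs. Then
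$$J(s^\pm)-J(s^\circ)\le H(s^\circ)\big(G(s^\pm)-G(s^\circ)\big)+\delta G(s^\pm).$$
By (2.6), $H(s^\circ)\big(G(s^\pm)-G(s^\circ)\big)>0$ for both signs, which contradicts monotonicity. So $H$ varies by more than $\delta$ on this well. Hence $N_\delta\le1+(2M-2)/\delta\le2M/\delta$. □

PROOF OF LEMMA 4.2: We cut $[0,1]$ into intervals on which $J-C$ is close to an exponential times a polynomial of low degree. Put
$$Y=\log(2X/\delta),\qquad W=2^pY,\qquad r=\lceil8W\rceil.$$

*Step 1: The cuts.* For a subexpression $f$, let $\Phi_f(s)$ be the maximum of $\log|T(s)|$ over its terms $T$. Sums of expressions correspond to maxima of these functions, and products correspond to sums. By induction, $\Phi_f$ is convex and piecewise affine, with no more pieces than $f$ has leaves (compare [6, 7]).

For each product $\pi$ that is a summand of a sum $\Sigma$, put $\Delta_\pi=\Phi_\Sigma-\Phi_\pi\ge0$. This function is convex on each affine piece of $\Phi_\pi$. Hence $\{s:\Delta_\pi(s)\le Y\}$ is a union of at most as many intervals as $\pi$ has leaves.

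Every leaf lies below $p$ products, so these intervals have at most $2pM$ endpoints in total. They cut $(0,1)$ into at most $2pM+1$ open intervals. On any such interval $I$, each $\Delta_\pi$ is either at most $Y$ throughout or greater than $Y$ throughout.

*Step 2: Small terms.* Write $\Phi=\Phi_{J-C}$. A term $T$ of $J-C$ arises by selecting one product in the top sum, then one in each of its two factors, and so on. This makes $2^p-1$ selections. By induction on the levels,
$$\Phi-\log|T|=\sum_{\pi\text{ selected}}\Delta_\pi.\tag{A.2}$$

Call $T$ *small* on $I$ if some selected $\Delta_\pi$ exceeds $Y$ there, and *large* otherwise. A small term satisfies $|T|\le e^{-Y}e^\Phi\le e^{-Y}G$. All small terms together therefore contribute at most $\delta G/2$.

*Step 3: Large terms.* A term attaining $\Phi$ at a point of $I$ is large. Fix one such term, with exponent $\alpha_0$, and let $s_0$ be the midpoint of $I$.

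By (A.2), every large term satisfies $0\le\Phi-\log|T|\le W$ on $I$. If its exponent is $\alpha$, comparison with the fixed term gives $|\alpha-\alpha_0|\,|I|\le2W$. Thus
$$T(s)=T(s_0)e^{\alpha_0(s-s_0)}e^u,\qquad u=(\alpha-\alpha_0)(s-s_0),\qquad|u|\le W.$$
Replace $e^u$ by its Taylor polynomial of degree $r-1$. Since $r\ge8W>e^2W$, the relative error is at most
$$e^W\frac{W^r}{r!}\le e^W\Big(\frac{eW}r\Big)^r\le e^{W-r}\le e^{-Y}\le\frac\delta2.$$
Dropping the small terms, we obtain a function $\tilde g(s)=e^{\alpha_0s}\chi(s)$, where $\chi$ is a polynomial of degree less than $r$, such that
$$|J-C-\tilde g|\le\delta G\quad\text{on the closure of }I.\tag{A.3}$$

*Step 4: The count.* Suppose that the interval of a $\delta$-well lies in $I$. By (2.6) and (A.3), $\tilde g(s^\circ)<\tilde g(s^\pm)$. So $\tilde g$ is nonconstant and has a stationary point in $(s^-,s^+)$. It has at most $r-1$ stationary points in all, since they are the roots of the nonzero polynomial $\alpha_0\chi+\chi'$.

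At most $2pM$ further disjoint wells contain a cut point. Hence
$$N_\delta\le(2pM+1)(r-1)+2pM\le(2pM+1)r.$$
□

## References

[1] I. Briquel and P. Bürgisser. The real tau-conjecture is true on average. *Random Structures & Algorithms*, 57(2), 2020.

[2] P.J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* PhD thesis, University of Michigan, 1983.

[3] M. Claeys, J. Daafouz, and D. Henrion. Modal occupation measures and LMI relaxations for nonlinear switched systems control. arXiv:1404.4699, 2014.

[4] M. Egerstedt, Y. Wardi, and H. Axelsson. Transition-time optimization for switched-mode dynamical systems. *IEEE Transactions on Automatic Control*, 51(1), 2006.

[5] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*, 2019.

[6] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization.* PhD thesis, University of California, Berkeley, 1980.

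[7] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. In *Proceedings of the 36th Computational Complexity Conference*, 2021.

[8] J.I. Hutchinson. On a remarkable class of entire functions. *Transactions of the American Mathematical Society*, 25, 1923.

[9] P. Koiran. Shallow circuits with high-powered inputs. In *Proceedings of Innovations in Computer Science*, 2011.

[10] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2), 2001.

[11] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II.* Springer, 1976.

[12] F. Rüffler and F.M. Hante. Optimal switching for hybrid semilinear evolutions. arXiv:1605.05153, 2016.

[13] B. Stellato, S. Ober-Blöbaum, and P.J. Goulart. Second-order switching time optimization for switched dynamical systems. arXiv:1608.08597, 2016.

[14] X. Xu and P.J. Antsaklis. Optimal control of hybrid autonomous systems with state jumps. Full-length manuscript, whose numbering is used here. A version appeared in *Proceedings of the American Control Conference*, 2003.
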